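# The Worst-Case Cost of Inversion and Stabilization Using One-Hidden-Layer Threshold Nets Is Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nets of linear threshold units with two hidden layers solve every approximate inversion problem on a compact set, while nets with one hidden layer solve only some. We ask what one hidden layer costs on the problems that it does solve. We construct a single Lipschitz map of $\mathbb R^3$ that either architecture can invert on a square, uniformly to any accuracy $\varepsilon$. Two hidden layers need $O(1/\varepsilon)$ units. One hidden layer needs at least $B(\varepsilon^{-1/10})$ units for small $\varepsilon$, where $B$ is the busy beaver function, which outgrows every computable function. Apart from the exponent, this is the largest finite cost possible for proper Lipschitz maps inverted on a rational box. A similar gap occurs in the stabilization on compacts of one Lipschitz discrete-time system with two states and one input. It is also undecidable whether one hidden layer can invert a given polynomial map to a given accuracy, or stabilize a given piecewise linear system that ten units in two hidden layers are known to stabilize.

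**Index Terms**—Neural nets, depth separation, inverse problems, feedback, undecidability.

## I. INTRODUCTION

We study the number of threshold units needed to stabilize a system

$$x^+=P(x,u) \tag{1}$$

by a feedback $u=K(x)$, and the number needed to compute an approximate one-sided inverse of a continuous map.

Sontag [1] separated such *inverse* problems from *direct* ones, in which a continuous function is to be approximated. One hidden layer solves every direct problem [2]. He showed that it fails on some inverse problems, and that two hidden layers never fail. He also noted that particular inverse problems may yield to one hidden layer, and offered the distinction as a rough guide for choosing an architecture. This leaves two questions. Can one tell when one hidden layer is enough? When it is enough, how large must it be?

We show that no algorithm can tell, and we determine the worst-case size, up to an exponent, for Lipschitz inversion. It is given by the busy beaver function, although the question itself makes no reference to computation.

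Later work on one versus two threshold layers has mostly concerned exact classification and representation [3]–[6]. Recognizing the regions that one hidden layer can classify is intractable [7]. Training a shallow net of prescribed size is NP-hard or $\exists\mathbb R$-complete, depending on the setting, already with two inputs [8], [9]. The depth separations in [10]–[12] are exponential in a growing parameter, such as dimension or depth. Here the dimension and the problem are both fixed, and the gap exceeds every computable function of the inverse accuracy.

The proof makes a shallow net solve the word problem of a group. There is no group in the topology of the problem, since the admissible values of the relevant output form a union of intervals. The group enters through the additive structure of the net: a jump must have the same size along an entire line.

Several ingredients are borrowed. The constancy of jumps, and the passage from sections to inverses and to feedback laws, come from [1]. Lines are also used to carry information in [8], [9]. Encoding a word problem by pairs of words goes back to Post [13] and Mihailova [14]; see also [15]. Nabutovsky [16] used undecidability to force noncomputable growth in geometry, and we follow that general plan.

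### A. Summary of Results on Inversion

In fixed dimension, one hidden layer approximates any Lipschitz function on a cube with a number of units polynomial in $1/\varepsilon$; see [17, Sect. 2.1]. Two hidden layers solve any inversion problem at polynomial cost. We exhibit a Lipschitz inversion problem whose one-hidden-layer cost is finite at every accuracy but has busy beaver growth, and we prove a corresponding upper bound. The lower bound survives if an arbitrary continuous function is added to the net free of charge.

All errors are measured uniformly, as in [1]. We make no claim about mean error or about typical problems.

### B. Summary of Control Results

We give a globally Lipschitz system (1), with two states and one input, that one hidden layer can stabilize on every compact set. A square of radius $R$ needs $O(\log R)$ units in two hidden layers, and at least $B(R^{1/10})$ units in one. For piecewise linear systems of the same dimensions, the existence of a one-hidden-layer stabilizer is undecidable.

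Undecidability for neural control loops has previously been obtained by letting the loop simulate a machine, as in [18]. Our plants simulate nothing. Under every input, each coordinate either stays where it is or moves toward zero.

## II. DEFINITIONS AND RESULTS

This section states the results. Section III contains the main construction, and Section IV derives the theorems from it. Norms and distances refer to the maximum norm. We write $\operatorname{sat}(t)=\min\{1,\max\{0,t\}\}$.

### A. Feedforward Nets

Let $\mathcal H(t)=1$ for $t>0$ and $\mathcal H(t)=0$ otherwise.

*Definition 2.1:* A *one-hidden-layer net with $N$ units* is a map

$$x\mapsto\sum_{i=1}^N b_i\,\mathcal H(v_i\cdot x+\tau_i),$$

with scalar or vector coefficients $b_i$. A *two-hidden-layer net* is a composition of two such maps, and its units are those of both. An *augmented net with $N$ units* is the sum of a one-hidden-layer net with $N$ units and an arbitrary continuous map.

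Augmented nets allow direct input to output connections, as well as sigmoidal or ReLU nets of any size and depth placed in parallel with the threshold units.

We use two standard facts. The indicator of an open rectangle is a two-hidden-layer net with five units. Every continuous map, and hence every augmented net, is a uniform limit on compact sets of one-hidden-layer nets [2].

### B. The Busy Beaver Function

Fix a universal machine $U$ that takes binary strings to natural numbers, and that simulates any other such machine when a suitable prefix is attached to its input. Let $B(k)$ be the largest output of $U$ on a string of length at most $k$, or zero if there is none. This is the program-size form [19] of Radó's busy beaver function.

For each partial computable $\Psi$ there is a constant $c_\Psi$ such that

$$\Psi(z)\le B(|z|+c_\Psi)\quad\text{whenever }\Psi(z)\text{ is defined.} \tag{2}$$

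In particular, $B$ eventually exceeds every computable function.

### C. Results for Nets

Let $f:\mathbb R^m\to\mathbb R^p$ be continuous, and let $C$ be a compact subset of its image. An *$\varepsilon$-inverse* is a map $\phi$ with $\|f(\phi(x))-x\|<\varepsilon$ for all $x\in C$. Let $N_d(\varepsilon)\le\infty$ be the least number of units in an $\varepsilon$-inverse with $d$ hidden layers. Choosing a constant value on each cube of a fine grid shows that $N_2(\varepsilon)=O(\varepsilon^{-p})$ for every $f$. We call $f$ *proper* if preimages of bounded sets are bounded.

**Theorem 1:** There is a proper 1-Lipschitz map $f:\mathbb R^3\to\mathbb R^3$, whose image contains $C=[-1,1]^2\times\{0\}$, such that:

1. $N_2(\varepsilon)=O(1/\varepsilon)$.
2. $N_1(\varepsilon)<\infty$ for every $\varepsilon>0$.
3. $N_1(\varepsilon)\ge B(\varepsilon^{-1/10})$ for all sufficiently small $\varepsilon$. The same bound holds for augmented nets.

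Only the exponent can be improved.

**Theorem 2:** Let $f:\mathbb R^m\to\mathbb R^p$ be proper and Lipschitz. Let $C$ be a box with rational corners, possibly degenerate, contained in its image. If $N_1(\varepsilon)<\infty$ for all $\varepsilon>0$, then there is a constant $c$ such that $N_1(\varepsilon)\le B(c\,\varepsilon^{-(m+p)})$ for all sufficiently small $\varepsilon$.

The map in Theorem 1 is defined through a noneffective choice; see Remark 4.2. The next result concerns finitely described problems.

**Theorem 3:** No algorithm decides, given a polynomial map $f:\mathbb R^3\to\mathbb R^3$ with rational coefficients and a square $C$ with integer corners in its image, whether $N_1(1/80)$ is finite.

### D. Results for Feedback

A feedback *stabilizes* a set if the closed loop is locally asymptotically stable at the origin and the set lies in its domain of attraction. Let $M_d(R)$ be the least number of units in a net with $d$ hidden layers that stabilizes $[-R,R]^2$.

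**Theorem 4:** There is a globally Lipschitz system (1), with $x\in\mathbb R^2$ and $u\in\mathbb R$, such that $P(x,u)=0$ for $\|x\|\le1$, $P(x,u)$ does not depend on $u$ for $|u|\ge\|x\|$, and:

1. $M_2(R)=O(\log R)$.
2. $M_1(R)<\infty$ for every $R$.
3. $M_1(R)\ge B(R^{1/10})$ for all sufficiently large $R$. The same bound holds for augmented nets.

**Theorem 5:** No algorithm decides whether a continuous piecewise linear system (1), with rational data, two states and one input, is globally stabilized by some one-hidden-layer net. This remains true if a globally stabilizing two-hidden-layer net with ten units is supplied with the system. When the answer is yes, the number of units needed has no computable bound in terms of the length of the system's description.

The proof applies equally to stabilizability on compacts. Two states are the fewest possible. On the line, one hidden layer computes every step function, so it does whatever two hidden layers do.

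## III. A SECTION PROBLEM THAT ENCODES A WORD PROBLEM

Let $G$ be a finitely presented group. Let $\Sigma$ consist of its generators and their formal inverses, and let $F$ be the free group on the generators. We take the relators to be nonempty words, and include among them $aa^{-1}$ for every $a\in\Sigma$. A word then equals $1$ in $G$ exactly when insertions and deletions of relators can turn it into the empty word $\emptyset$.

A *tile* is one of the pairs $(a,a)$, $(\varrho,\emptyset)$, $(\emptyset,\varrho)$, where $a\in\Sigma$ and $\varrho$ is a relator. The *cost* $A(w)$ of a word $w$ is the least $n\ge0$ for which

$$\alpha_1^{e_1}\cdots\alpha_n^{e_n}=w\,\beta_1^{e_1}\cdots\beta_n^{e_n}\quad\text{in }F \tag{3}$$

holds for some tiles $(\alpha_i,\beta_i)$ and signs $e_i=\pm1$. If there is no such $n$, then $A(w)=\infty$. Whether $A(w)\le T$ can be decided by a finite search.

The cost is finite if and only if $w=1$ in $G$. Indeed, the two halves of a tile agree in $G$, so (3) forces $w=1$. Conversely, let

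$$w=w_0,\ w_1,\ \dots,\ w_d=\emptyset \tag{4}$$

be a sequence of insertions and deletions. For each $i$ there is a *block* of tiles whose first halves spell $w_{i-1}$ and whose second halves spell $w_i$. Concatenating the blocks gives (3), with both sides equal to $w_0w_1\cdots w_{d-1}$.

Let $A^*(k)$ be the largest finite cost of a nonempty word of length at most $k$, for $k\ge 2$.

*Lemma 3.1:* There are a finitely presented group $G$ and a constant $c>0$ such that $A^*(k)\ge B(ck)$ for all large $k$, and the word problem of $G$ is undecidable.

*Proof:* Regard binary strings $z$ as positive words in two letters $a,b$. Take the free group on $a,b,e$ and a primed copy of it, and impose the relation $zez^{-1}=z'e'z'^{-1}$ for every $z$ on which $U$ halts. The result is the double of a free group along the subgroup generated by these elements $zez^{-1}$. The conjugates of $e$ by distinct elements of $\langle a,b\rangle$ are freely independent. By the normal form theorem for amalgams [20], the relation therefore holds for no other $z$.

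Higman's theorem [21] says that a finitely generated group with a recursively enumerable set of defining relations embeds in a finitely presented group. Let $G$ be such a group for our double. We obtain computable nonempty words $w_z$, of length at most $c_1(|z|+1)$, such that $w_z=1$ in $G$ exactly when $U$ halts on $z$. This gives undecidability.

Let $\Phi(T)$ be the largest $U(z)$ with $|z|\le T$ and $A(w_z)\le T$, or zero if there is no such $z$. Then $\Phi$ is total, computable and nondecreasing. With $T_k=\max\{k,A^*(c_1(k+1))\}$, we have $B(k)\le\Phi(T_k)$.

Applying (2) to $z\mapsto\Phi(U(z))+1$ gives $\Phi(B(k-c_2))<B(k)$ for some $c_2$ and all large $k$. Hence $T_k>B(k-c_2)$. For large $k$ the right side exceeds $k$, so $A^*(c_1(k+1))>B(k-c_2)$. ∎

Fix this group, and put $\delta=1/20$. The following is the main step.

*Proposition 3.2:* There is a positive integer $\kappa$ with the following property. From a nonempty word $w$ and an integer $D\ge\kappa|w|^8$, one can compute a set $Z=Z(w,D)\subseteq\mathbb R^2\times\mathbb R$, a finite union of closed rational polyhedra, such that:

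(a) $Z$ contains every $(x,u)$ with $\|x\|\ge D$. Its points with $\|x\|<D$ satisfy $0\le u\le D$.

(b) One can compute a two-hidden-layer net with ten units that has its graph in $Z$ and vanishes for $\|x\|\ge D$.

(c) If $w=1$ in $G$, then some augmented net $K$ has its graph in $Z$, satisfies $|K|\le D$, and vanishes wherever $|x_1|\ge|x_2|+2D$.

(d) If an augmented net $K$ with $N$ units satisfies $\operatorname{dist}((x,K(x)),Z)<\delta$ for all $\|x\|<D$, then $A(w)\le N$. In particular, $w=1$ in $G$.

The idea is to split the output into two discrete labels and a remainder. The labels change across lines, and so spell out two walks. The remainder is almost continuous, and two of its level curves compare these walks in two different ways.

### A. The Construction

Let $\Delta$ be the graph made of one oriented 5-cycle for each letter of $\Sigma$, all joined at a vertex $s_*$. Orientations serve only to specify walks; adjacency is undirected. A word $v$ determines a closed walk $[v]$ at $s_*$, of length $5|v|$.

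Let $\Gamma$ be the graph made of one oriented cycle of length $5\max\{|\alpha|,|\beta|\}$ for each tile $(\alpha,\beta)$, all joined at a vertex $r_+$, together with a *stem*, a path of length $5|w|$ from a new vertex $r_-$ to $r_+$.

Define two maps $g,h$ from the vertices of $\Gamma$ to those of $\Delta$. Along the cycle of $(\alpha,\beta)$, the map $g$ follows $[\alpha]$ and $h$ follows $[\beta]$, where following the empty word means staying at $s_*$. Along the stem, $g$ stays at $s_*$ and $h$ follows $[w]$. Both maps send adjacent vertices to equal or adjacent vertices, and both send $r_\pm$ to $s_*$.

A *label* is a pair $(r,s)$ of vertices of $\Gamma$ and $\Delta$. It is *$g$-matched* if $s$ is equal or adjacent to $g(r)$, and *$h$-matched* if $s$ is equal or adjacent to $h(r)$.

Let $n=O(|w|)$ be the larger of the two vertex counts. Number the vertices of each graph by distinct integers in $[0,n)$, with $r_-=0$ and $s_*=0$. Put $M=2n^2$ and

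$$c(r,s)=10\,(r+Mr^2+M^2s+M^3s^2). \tag{5}$$

A difference $c(r',s')-c(r,s)$ determines its four digits $r'-r$, $r'^2-r^2$, $s'-s$, $s'^2-s^2$, because each has absolute value less than $M/2$. Consequently:

> (S) A difference of two codes determines whether $r'=r$, and if not, it determines both $r$ and $r'$. The same holds for $s$ and $s'$.

Choose $\kappa$ so that $D\ge10M^4$. Then $c(r,s)+2\le D$ for all labels.

The *core* is the rectangle $(-6,6)\times(-3,3)$. The *frames* are the sets

$$F_i=\{8+2i<\|x\|<9+2i\},\qquad 0\le i\le n^2.$$

They lie in $\{\|x\|<D-1\}$. To each pair $\{v,v'\}$ of distinct nonadjacent vertices of $\Gamma$, or of $\Delta$, assign its own frame $F_i$ with $i\ge1$. Name the pair so that $v'$ is not the vertex numbered zero.

We let $Z$ consist of all $(x,u)$ that obey the following rules.

- **R1.** If $\|x\|<D$, then $u=c(r,s)+t$ for a label $(r,s)$ and some $t\in[0,2]$. This representation is unique, and the other rules refer to it.
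- **R2.** In the core, $0<t<1$ is allowed only for $g$-matched labels, and $1<t<2$ only for $h$-matched labels.
- **R3.** In the core, $t=0$ where $x_2>1$, and $t=2$ where $x_2<-1$.
- **R4.** In the core, the label is $(r_-,s_*)$ where $x_1<-4$, and $(r_+,s_*)$ where $x_1>4$.
- **R5.** In $F_0$, $t=0$.
- **R6.** In the frame of $\{v,v'\}$, $t=0$ if the label contains $v$, and $t=2$ if it contains $v'$.

Each rule confines $u$, over certain open polygonal sets, to a finite union of closed intervals. Thus $Z$ is closed and polyhedral, and (a) holds.

For (b), take $2$ times the indicator of $(-6,6)\times(-3,-1)$ plus $c(r_+,s_*)$ times the indicator of $(4,6)\times(-3,3)$. This function obeys all six rules.

### B. A Sufficient Condition

*Proof of (c):* Take a sequence (4). Let $r_0,\dots,r_k$ be the walk in $\Gamma$ along the stem and then around the cycles of the tiles in the successive blocks. Let $s_0,\dots,s_l$ be the walk $[w_0\cdots w_{d-1}]$ in $\Delta$.

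Both $g(r_i)$ and $h(r_i)$ trace this second walk, with pauses. Thus

$$g(r_i)=s_{\mu(i)},\qquad h(r_i)=s_{\nu(i)},$$

where $\mu$ and $\nu$ increase from $0$ to $l$ in steps of $0$ or $1$. Moreover $\mu\le\nu$. Indeed, $\mu=0$ on the stem, and during block $i$ we have $\mu\le5|w_0\cdots w_{i-1}|\le\nu$.

Extend $\mu,\nu$ to $\mathbb R$ by linear interpolation on $[0,k]$ and with slope one outside it. They are 1-Lipschitz, and

$$\xi-k\le\mu(\xi)\le\nu(\xi)\le\xi. \tag{6}$$

Put $\xi=(k+1)(x_1+x_2)$ and $\eta=(k+1)(x_1-x_2)$, and let

$$i(x)=\sum_{b=1}^k\mathcal H(\xi-b+\tfrac12),\qquad j(x)=\sum_{b=1}^l\mathcal H(\eta-b+\tfrac12).$$

Give $x$ the label $(r_{i(x)},s_{j(x)})$. By (5), its code is a step function of $\xi$ plus a step function of $\eta$, so it is a one-hidden-layer net. Rule R4 holds, since in the two regions concerned $\xi$ and $\eta$ are both less than $-k$ or both greater than $k$, and $l\le k$.

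On the closure of the core, set

$$t(x)=\operatorname{sat}(\eta-\mu(\xi)+1)+\operatorname{sat}(\eta-\nu(\xi)).$$

Rule R3 follows from (6) and $\eta-\xi=-2(k+1)x_2$.

To check R2, suppose that $0<t(x)<1$. As $\mu\le\nu$, this forces $|\eta-\mu(\xi)|<1$. Let $\bar\xi$ and $\bar\eta$ be the points of $[0,k]$ and $[0,l]$ nearest to $\xi$ and $\eta$. The point of $[0,l]$ nearest to $\mu(\xi)$ is $\mu(\bar\xi)$, so

$$|j(x)-\mu(i(x))|\le|j(x)-\bar\eta|+|\bar\eta-\mu(\bar\xi)|+|\bar\xi-i(x)|<\tfrac12+1+\tfrac12.$$

The left side is an integer, hence at most one, and the label is $g$-matched. If $1<t(x)<2$, then $|\eta-\nu(\xi)|<1$, and the same estimate shows that the label is $h$-matched.

Set $t=0$ on the closure of $F_0$ and for $\|x\|\ge D$. If $v,v'$ are distinct and nonadjacent, the regions whose labels contain $v$ and $v'$ have disjoint closures, because consecutive strips carry adjacent vertices. Within the closed frame of $\{v,v'\}$, set $t=0$ on the first closure and $t=2$ on the second. By Tietze's theorem, $t$ extends to a continuous function $\mathbb R^2\to[0,2]$.

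Now

$$K(x)=c(r_{i(x)},s_{j(x)})+t(x)-c(r_+,s_*)\operatorname{sat}(x_1/D-1)$$

is an augmented net with $|K|\le D$. Its last term vanishes for $\|x\|<D$, so it obeys all the rules. For $x_1\le-|x_2|-2D$, all three terms vanish. For $x_1\ge|x_2|+2D$, the middle term vanishes and the other two cancel. ∎

### C. A Necessary Condition

We now prove (d). The net need not resemble the one just built. Its lines may have any directions, and any number of them may pass through one point.

Let $K$ be as in (d), and put $X=\{\|x\|<D-1\}$. Each $x\in X$ has a unique label $(r(x),s(x))$ for which

$$t(x):=K(x)-c(r(x),s(x))\in(-\delta,2+\delta).$$

If the $\delta$-ball about $x$ lies in a region named in a rule, then this label and some number within $\delta$ of $t(x)$ satisfy that rule.

The nonconstant units define at most $N$ lines. Off these lines, $K$ is continuous and the label is locally constant. Put $S=[-5,5]\times[-2,2]$.

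*Lemma 3.3:* Across any line that meets $S$, the jump of $t$ is at most $2\delta$ in absolute value. Near any point of $S$, and off the lines, $r$ takes either one value or two adjacent values. The same is true of $s$.

*Proof:* Fix a line $\ell$, and consider its points in $X$ that lie on no other line. The jump of $K$ across $\ell$ is the same at all of them. The jump of $t$ is less than $5$ in absolute value, so the jump of the code is the multiple of $10$ nearest to that of $K$. Hence the jumps of the code and of $t$ are each constant along $\ell$. By (S), either $r$ never changes across $\ell$, or it has one fixed value on one side and another on the other side, along all of $\ell\cap X$.

Suppose that $\ell$ meets $S$. Then it passes through the middle of every frame. In $F_0$, rule R5 bounds the jump of $t$ by $2\delta$. If $r$ changed across $\ell$ between nonadjacent vertices, then R6, in the frame of that pair, would make the jump at least $2-2\delta$. So $r$ can change only between adjacent vertices.

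Now fix $x\in S$, and let $E(y)$ be the standard basis vector with index $r(y)$. We have shown that $E$ has a constant jump $J_\ell$ across each line $\ell$. Write $\ell$ also for an affine function defining the line, with the corresponding sign. In a small disk about $x$, the function

$$E(y)-\tfrac12\sum_{\ell\ni x}J_\ell\operatorname{sgn}\ell(y)$$

has no jumps, and so is constant off the lines. The sum is odd about $x$. Therefore $E(x+v)+E(x-v)$ is independent of $v$.

This fixed vector is a sum of two basis vectors, so at most two values of $r$ occur near $x$. If two occur, they meet across a line through $x$, and so are adjacent. The argument for $s$ is identical. ∎

Add auxiliary horizontal and vertical lines, including those through the sides of $S$. Together with the original lines, they cut $S$ into open convex *cells*, each with a constant label. Choose them so that $t$ varies by less than $\delta$ on each cell.

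Two cells *touch* if their closures meet. A *crossing* is a sequence of cells in which consecutive cells touch, the closure of the first meets the left side of $S$, and the closure of the last meets the right side. By R4, its first label is $(r_-,s_*)$ and its last is $(r_+,s_*)$.

A *weight* on $\Gamma$ or $\Delta$ assigns an element $\omega(v,v')\in F$ to each ordered pair of equal or adjacent vertices, with $\omega(v,v)=1$ and $\omega(v',v)=\omega(v,v')^{-1}$. By Lemma 3.3, we may multiply a weight, in order, along the labels of a crossing.

*Lemma 3.4:* For a given weight, the product is the same along all crossings.

*Proof:* The closed cells form a finite cover of $S$ by compact convex sets. By the nerve theorem [22], the nerve of this cover is homotopy equivalent to $S$, and so is simply connected.

If three closed cells have a common point, then by Lemma 3.3 two of their vertices $v_1,v_2,v_3$ in the relevant graph coincide. Hence $\omega(v_1,v_2)\omega(v_2,v_3)=\omega(v_1,v_3)$. It follows that the product along a sequence of touching cells depends only on its first and last cells.

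Finally, the closed cells that meet the left side are connected to one another through such cells, and all have the same label. The same holds on the right. ∎

The next lemma uses the parity argument familiar from the game of Hex [23].

*Lemma 3.5:* There is a crossing all of whose labels are $g$-matched, and there is one all of whose labels are $h$-matched.

*Proof:* Pick a point in each cell. Call the cell *low* if $t<1/2$ at that point, and *high* otherwise. For cells sharing an edge, the chosen values of $t$ differ by at most $4\delta=0.2$. If one is low and the other is high, both values lie in $[0.3,0.7]$, so both labels are $g$-matched by R2.

Consider the plane graph formed by the edges that separate a low cell from a high cell. A vertex interior to $S$ has even degree. A boundary vertex has odd degree exactly when the two boundary edges at that vertex belong to cells of different kinds.

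By R3, cells along the top are low and cells along the bottom are high. Thus all vertices of odd degree lie on the closed left and right sides, and the left side contains an odd number of them. Every component has an even number of such vertices, so some component joins the two sides. Follow a path in it, and choose a cell next to each edge. This is the first crossing.

For the second, replace $1/2$ by $3/2$. ∎

*Proof of (d):* Define a weight $\omega$ on $\Delta$ by giving the first edge of the cycle of each letter $a$ the value $a\in F$, and its other edges the value $1$. Pulling $\omega$ back by $g$ and by $h$ gives two weights on $\Gamma$. Let $\Pi$, $\Pi_g$ and $\Pi_h$ be the products of these three weights, as in Lemma 3.4.

Let $(r_i,s_i)$ be the labels of a $g$-matched crossing. The graph $\Delta$ has no cycle shorter than five, so the product of $\omega$ around a closed walk of at most four steps is $1$. Hence

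$$\omega(g(r_{i-1}),g(r_i))=\omega(g(r_{i-1}),s_{i-1})\;\omega(s_{i-1},s_i)\;\omega(s_i,g(r_i)).$$

Multiply over $i$. The outer factors cancel in pairs, and $g(r)=s=s_*$ at both ends. This gives $\Pi_g=\Pi$. An $h$-matched crossing gives $\Pi_h=\Pi$ in the same way. Therefore $\Pi_g=\Pi_h$.

Now compute these two products along the cells met by a horizontal segment across $S$ that avoids all vertices. The segment crosses each original line at most once. Its $r$-labels therefore form a walk from $r_-$ to $r_+$ with at most $N$ moves. Remove pauses and backtracking, which changes neither product. What remains is the stem followed by at most $N$ complete tile cycles, each traversed forward or backward.

For this walk, the equation $\Pi_g=\Pi_h$ is exactly (3). Thus $A(w)\le N$, and Proposition 3.2 is proved. ∎

## IV. INVERSION AND STABILIZATION

We first place infinitely many of these problems in one plane. For $j\ge1$, choose a nonempty word $w^{(j)}$ of length at most $2^j$ and cost $A^*(2^j)$, and put $D_j=\kappa2^{8j}$.

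Let $d_j$ be positive numbers, any two of which differ by a factor of at least two, and put $\lambda_j=d_j/D_j$. Let $Z_j$ be the image of $Z(w^{(j)},D_j)$ under

$$(x,u)\mapsto(\lambda_jx+(8d_j,0),\ \lambda_ju).$$

It restricts $u$ only over the open square $Q_j$ with center $(8d_j,0)$ and radius $d_j$. Put $Z_*=\bigcap_jZ_j$.

*Lemma 4.1:* The squares $Q_j$ are disjoint. For each finite set $J$ of indices, there are an augmented net and a two-hidden-layer net with $10|J|$ units, each having the following properties. It is bounded in absolute value by $\sum_{j\in J}d_j$. It vanishes on every $Q_j$ with $j\notin J$. Outside those squares, its graph lies in $Z_*$.

*Proof:* For $i\ne j$ we have $8|d_i-d_j|\ge2d_i+2d_j$. Hence every $x\in Q_i$ satisfies

$$|x_1-8d_j|\ge d_i+2d_j\ge|x_2|+2d_j.$$

So $Q_i$ misses $Q_j$, and the rescaled solutions of problem $j$ given by Proposition 3.2(b) and (c) vanish on $Q_i$. Sum the solutions of either kind over $j\in J$. ∎

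*Proof of Theorem 1:* Take $d_j=2^{-j-4}$, and put $Y=Z_*\cap[-1,1]^3$. For $y\in\mathbb R^2$ and $u\in\mathbb R$, define

$$f(y,u)=\big(y,\ \operatorname{dist}((y,u),Y)\big).$$

This map is proper and 1-Lipschitz. Over each point of $Q_j$ there is a point of $Y$ with $0\le u\le d_j$, by Proposition 3.2(a) and (b). Over every other point of $[-1,1]^2$, we may take $u=0$. So $C$ lies in the image of $f$.

Given $\varepsilon$, let $J=\{j:d_j\ge\varepsilon/4\}$, and let $K$ be either function from Lemma 4.1. Then $(x,K(x))$ is within $\varepsilon/4$ of $Y$ for every $x\in[-1,1]^2$. Any $\phi$ for which $\phi(x,0)$ is within $\varepsilon/4$ of $(x,K(x))$ is therefore an $\varepsilon$-inverse.

For the augmented net $K$, such a $\phi$ exists with one hidden layer. For the two-hidden-layer net $K$, it suffices to approximate $x_1$ and $x_2$ by staircases, using $\mathcal H\circ\mathcal H=\mathcal H$. Since $|J|=O(\log(1/\varepsilon))$, this takes $O(1/\varepsilon)$ units in all. Parts 1 and 2 follow.

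Conversely, let $\phi$ be an augmented $\varepsilon$-inverse with $N$ units. Then $K(x)=\phi_3(x,0)$ is an augmented net with $N$ units, whose graph over $[-1,1]^2$ is at distance less than $2\varepsilon$ from $Y\subseteq Z_j$. If

$$2\varepsilon\le\delta\lambda_j=\delta\,2^{-9j-4}/\kappa,$$

then rescaling and Proposition 3.2(d) give $N\ge A^*(2^j)$. For the largest such $j$, the number $2^j$ is at least a constant times $\varepsilon^{-1/9}$. Lemma 3.1 gives part 3. ∎

*Proof of Theorem 2:* Let $L$ be a Lipschitz constant, and put $k=\lceil(L+3)/\varepsilon\rceil$. Let $W$ be the union of the closed cubes of the grid $k^{-1}\mathbb Z^{p+m}$ that meet

$$\{(x,u):x\in C,\ \|f(u)-x\|<1/k\}.$$

By properness, $W$ lies in a bounded set independent of $k$. So $(k,W)$ has a binary description of length $O(k^{p+m})$.

Every $(x,u)\in W$ satisfies $\|f(u)-x\|\le(L+2)/k<\varepsilon$. Since $N_1(1/k)$ is finite, some one-hidden-layer net has its graph over $C$ in $W$.

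For each $N$, the existence of such a net with $N$ units is a first-order sentence about the ordered real field. It is decidable by Tarski's theorem [24]. The least such $N$ is thus a partial computable function of the description, and it is defined in the present case. It bounds $N_1(\varepsilon)$, and (2) completes the proof. ∎

*Remark 4.2:* The noneffective choice of the words $w^{(j)}$ cannot be avoided. If $f$ is computable, a suitable $W$ can be computed from $\varepsilon$, and the search above gives a computable bound for $N_1$. On the other hand, any prescribed computable growth is exceeded by a computable example. Given a computable function $T$, search for a word of length at most $2^j$ whose cost is finite and greater than $T(j)$. By Lemma 3.1, the search succeeds for all large $j$, and these words can be used as the $w^{(j)}$.

*Proof of Theorem 3:* Given $w$, put $D=\kappa|w|^8$ and $\varepsilon=\delta/4=1/80$. Let $\rho$ be the distance to $Z(w,D)\cap[-D,D]^3$. There is a rational polynomial $q(y,u)$ such that, for $\|y\|\le D+1$ and all $u$,

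$$-\varepsilon<q<0\ \text{ if }\rho\le\delta/4,\qquad q\ge\varepsilon\ \text{ if }\rho\ge\delta/2. \tag{7}$$

To see this, approximate $-\varepsilon/2+3\varepsilon\operatorname{sat}(4\rho/\delta-1)$ within $\varepsilon/4$ on $[-D-2,D+2]^3$, and add a sufficiently high even power of $u/(D+1)$. Condition (7) is decidable [24], so $q$ can be found by enumeration.

Let $f(y,u)=(y,q(y,u))$ and $C=[-D,D]^2\times\{0\}$. For $y\in[-D,D]^2$, the function $q(y,\cdot)$ takes both signs, by (7) and Proposition 3.2(b). So $C$ lies in the image of $f$.

If $w=1$ in $G$, take $K$ from Proposition 3.2(c). Any one-hidden-layer net that approximates $(x,K(x))$ on $C$ with error less than $\varepsilon$ is an $\varepsilon$-inverse.

Conversely, if $\phi$ is a one-hidden-layer $\varepsilon$-inverse, then $\rho(\phi(x,0))<\delta/2$ by (7). The graph of $\phi_3(\cdot,0)$ over $[-D,D]^2$ is then within $3\delta/4$ of $Z(w,D)$, so $w=1$ by Proposition 3.2(d). A decision procedure would therefore solve the word problem of $G$. ∎

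### A. From Sections to Feedback

Let $Z\subseteq\mathbb R^2\times\mathbb R$ be a closed set containing all $(x,u)$ with $\|x\|\le1$. Define

$$\gamma(x,u)=\operatorname{sat}\!\Big(2-\tfrac2\delta\operatorname{dist}((x,u),Z)\Big),$$

$$P_i(x,u)=\operatorname{sgn}(x_i)\max\{|x_i|-\gamma(x,u),\,0\},\qquad i=1,2. \tag{8}$$

The map $P$ is 41-Lipschitz and vanishes for $\|x\|\le1$. The origin is therefore locally asymptotically stable under every feedback. Every square $[-R,R]^2$ is invariant. Two further properties are immediate from (8).

- **F1.** If the graph of $K$ over $[-R,R]^2$ is within $\delta/2$ of $Z$, then $\gamma=1$ along every closed-loop trajectory in this square. All of them reach the origin in at most $\lceil R\rceil$ steps.
- **F2.** If $\operatorname{dist}((x,K(x)),Z)\ge\delta$, then $x$ is a nonzero fixed point of the closed loop.

*Proof of Theorem 4:* Take $d_j=D_j$, so that $\lambda_j=1$, and use (8) with $Z=Z_*$.

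Outside the squares $Q_j$ we have $\gamma=1$. If $x\in Q_j$ and $|u|\ge\|x\|$, then $|u|>7D_j$. By Proposition 3.2(a), $\gamma(x,u)$ then depends only on the distance from $x$ to the complement of $Q_j$. Thus $P$ does not depend on $u$ for $|u|\ge\|x\|$.

Let $J$ index the squares $Q_j$ that meet $[-R,R]^2$, so that $|J|=O(\log R)$. Lemma 4.1 and F1 give part 1. They also give part 2, once the augmented net is approximated within $\delta/2$ on $[-R,R]^2$.

Suppose that an augmented net with $N$ units stabilizes this square, and that $9D_j\le R$. By F2, its graph over $Q_j$ is at distance less than $\delta$ from $Z_j$. Proposition 3.2(d) gives $N\ge A^*(2^j)$. For the largest such $j$, the number $2^j$ is at least a constant times $R^{1/8}$. Lemma 3.1 gives part 3. ∎

*Proof of Theorem 5:* Given $w$, put $D=\kappa|w|^8$, translate $Z(w,D)$ by $8D$ in the $x_1$ direction, and apply (8). In the maximum norm, the distance to a finite union of rational polyhedra is a rational piecewise linear function that can be computed from them. So $P$ is of the required kind.

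By Proposition 3.2(b) and F1, a known two-hidden-layer net with ten units stabilizes the system globally.

If $w=1$ in $G$, approximate the solution from Proposition 3.2(c) within $\delta/2$ on the translated square by a one-hidden-layer net. There are no restrictions outside that square, so this net stabilizes globally. Conversely, by F2 and Proposition 3.2(d), any one-hidden-layer net that stabilizes the translated square has at least $A(w)$ units.

Hence a one-hidden-layer stabilizer exists exactly when $w=1$ in $G$, which is undecidable. The system is computable from $w$, so a computable bound on the number of units would give a computable bound on $A^*$, contrary to Lemma 3.1. ∎
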